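# The Contact Point of a Random Attention Row: A 1/e Law and the Non-Existence of Contact Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap counting reads the critical inverse temperature of an attention row from the point where the gap-counting curve touches its exponential envelope. It then splits the scaling exponent into exponents for the two coordinates of that point. We determine where the contact point lies when the scores are random. For independent scores with an arbitrary continuous law, we characterize when the contact count stays bounded and when it diverges. Both cases rule out a logarithmic critical scale, so whenever the critical exponent exists, neither coordinate exponent does. Under regular light tails, the contact count is bounded with probability $1-1/e$ and equals $\exp\Theta(\sqrt{\log n})$ otherwise, and the published estimator of its exponent converges to $-1+1/(2e)$ for every such tail. The $1/e$ law extends to Gaussian scores whose covariance approaches the identity entrywise at any rate. The law of the contact gap extends up to the sharp rate $(\log n)^{-1/2}$.

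## 1 Introduction

Long-context attention is commonly stabilized by an inverse temperature that grows like $(\log n)^\xi$ in the context length $n$. Different arguments give $\xi=1/2$ (Giorlandino and Goldt, 2025), $\xi=1$ (Nakanishi, 2025; Chen et al., 2025) and $\xi=2$ (Peng et al., 2023). Hayase and Karakida (2026) reconciled these values by counting the scores within each gap of the maximum. The slope $\Lambda_n$ of the exponential envelope of this count is a critical scale. The *contact point* $(\alpha_n,\Delta_n)$, where the count meets the envelope, records which competitors set that scale.

Two of their conclusions depend on the contact point. One is the decomposition $\xi_\Lambda=\xi_\alpha-\xi_\Delta+1$, which assumes that the coordinates have logarithmic growth exponents. The other is a criterion for rank collapse, which assumes that the contact count diverges. The assumptions have been verified on deterministic configurations, and the exponents have been estimated on trained models. Do these exponents exist for a random row, and what does their estimator measure? Convergence of the top scores does not decide this, because the contact point is a maximizer over all $n$ ranks.

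This paper answers both questions. For light-tailed scores, the top of the gap-counting curve is a Yule process. If that process ever exceeds its mean, contact occurs among the first few competitors. Otherwise, contact moves far down the row, to a depth set by the curvature of the tail. Both events have positive probability, so one model produces two kinds of rows.

The main contribution is a classification of all continuous score laws (Theorem 4.1). It shows that the hypothesis of the decomposition holds for none of them (Corollary 4.2). Theorem 4.4 gives the limit law that replaces the missing exponents, and Corollary 4.5 gives the limit of their estimator. Theorem 4.6 treats dependent Gaussian scores, including randomly initialized attention on nearly equidistant tokens. Section 3 works out the simplest case, and Section 4 develops the general theory.

## 2 Preliminaries

### 2.1 Notation

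Write $s=\log n$. Order the scores as $z_{(1)}>\dots>z_{(n)}$ and put $g_k=z_{(1)}-z_{(k)}$. The gap-counting function and the upper-tail accumulation scale are

$$N_n(t)=\#\{k:g_k\le t\},\qquad \Lambda_n=\sup_{t>0}\frac{\log N_n(t)}{t}=\max_{2\le k\le n}\frac{\log k}{g_k}.$$

The *contact count* $K_n$ is the largest maximizing $k$. The remaining coordinates are

$$\Delta_n=g_{K_n},\qquad C_n=\log K_n=\Lambda_n\Delta_n,\qquad \alpha_n=C_n/s. \tag{2.1}$$

A positive random sequence $X_n$ has *logarithmic growth exponent* $\xi_X$ if $X_n/s^{\xi_X}$ and its reciprocal are both tight. This is weaker than requiring $X_n\asymp s^{\xi_X}$ almost surely. The letters $c,C$ denote positive constants independent of $n$, and $\Rightarrow$ denotes convergence in law.

### 2.2 Related work

*Gap counting.* The objects above are due to Hayase and Karakida (2026), who compute the contact point of simplex and block configurations. Yang and Li (2026) use bounds on $g_k$ in terms of $\log k$ to study sparse attention. For a prescribed $k$, the ratio $g_k/\log k$ is the tail estimator of de Haan and Resnick (1980).

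*Random rows.* The Gaussian scale $\sqrt{2\log n}$ goes back to Derrida (1981) and is applied to attention by Giorlandino and Goldt (2025) and Yang (2026). Bruno et al. (2026) obtain Poisson limits and the polynomial scale $n^{2/(d-1)}$ for random keys on a sphere. These works concern weights and outputs, and do not locate the contact point.

*Extreme values.* Exponential spacings at the top of a light-tailed sample are classical (Rényi, 1953; Weissman, 1978), as is the Poisson representation of the Yule process (Kendall, 1966). The constant $1/e$ comes directly from the ballot theorem (Takács, 1967). For correlated Gaussians, the standard Poisson limit assumes correlations $o(1/\log n)$ (Berman, 1964; Leadbetter et al., 1983). Under slower decay the law of the maximum changes (Mittal and Ylvisaker, 1975; Li and Muirhead, 2026). We need only the gaps, and our change of measure for them is similar in spirit to the derivation of Poisson–Dirichlet weights from the Ghirlanda–Guerra identities (Talagrand, 2011). Chatterjee et al. (2013) estimate Gaussian level sets on the logarithmic scale, whereas the contact gap requires their size up to a factor $1+o(1)$.

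## 3 A minimal exact check: the contact count does not concentrate

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $T_k=\log(\Gamma_k/\Gamma_1)$. The increments $T_{k+1}-T_k$ are independent exponentials of rate $k$, so the $T_k$ are the birth times of a Yule process. The decreasing order statistics of $n$ standard exponentials can be realized as

$$E_{(k)}=\log(\Gamma_{n+1}/\Gamma_k)=T_{n+1}-T_k. \tag{3.1}$$

Thus exponential scores have $g_k=T_k$. Define

$$W_k=T_k-\log k,\quad w=\inf_{k\ge2}W_k,\quad G=-\log\Gamma_1,\quad L=\sup_{k\ge2}\frac{\log k}{T_k},\quad \mathcal E=\{w>0\}.$$

With $D=\sup_{k\ge1}k^{1/4}|\log(\Gamma_k/k)|$, we have

$$|W_k|\le2D,\qquad |W_k-G|\le Dk^{-1/4}. \tag{3.2}$$

**Lemma 3.1.** Both $D$ and $\log|w|$ are integrable. Almost surely on $\mathcal E^c$, we have $1<L<\infty$, and $L$ is attained at a unique rank $K$. On $\mathcal E$, we have $G>0$ and $L=1$, the supremum is not attained, and we set $K=\infty$. Moreover,

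$$\mathbb P(\mathcal E,\ G>u)=\exp(-u-e^{-u})\quad(u\ge0),\qquad\text{so}\qquad \mathbb P(\mathcal E)=1/e. \tag{3.3}$$

*Proof.* Since $\mathbb E|\log(\Gamma_k/k)|^8=O(k^{-4})$, summing over $k$ gives $\mathbb ED^8<\infty$. The variable $w$ is the standard exponential $T_2$ plus an independent variable, so it has a density bounded by one. Together with $|w|\le2D$, this makes $\log|w|$ integrable. The assertions about $G$ and $L$ follow from (3.2) and the fact that the ratios $T_k/T_j$ have no atoms.

The ballot theorem states that $\mathbb P(\Gamma_j\ge jx\text{ for all }j\ge1)=(1-x)_+$ for $x>0$. Given $\Gamma_1=x$, the event $w\ge0$ says that $\Gamma_k-\Gamma_1\ge(k-1)x$ for all $k$. The probability in (3.3) is therefore $\int_0^{e^{-u}}(1-x)e^{-x}\,dx$. ∎

For exponential scores, it follows that $K_n\to K$ almost surely under (3.1). The contact count freezes with probability $1-1/e$ and diverges with probability $1/e$, so $\alpha_n$ has no growth exponent. We next show that no other tail with a logarithmic critical scale removes this obstruction.

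## 4 Probabilistic theory

In Sections 4.1 and 4.2, the scores are independent with a fixed continuous distribution function $F$. This is the setting of a fixed query and independent keys. The function $U(x)=F^{-1}(1-e^{-x})$ is strictly increasing on $(0,\infty)$, and we realize the row as $z_{(k)}=U(E_{(k)})$ using (3.1).

### 4.1 Bounded and diverging contact counts

**Theorem 4.1.** Let $F$ be any continuous law.

1. The sequence $K_n$ is tight if and only if $U(\infty)<\infty$ and $V=U(\infty)-U$ satisfies, for some $R>0$ and all large $x$,
$$V(x+R)\le V(x)/2. \tag{4.1}$$
In this case, $\Lambda_n/n^c\to\infty$ in probability for some $c>0$.

2. The following are equivalent:
   - (a) $\mathbb P(K_n=2)\to0$;
   - (b) $K_n\to\infty$ in probability;
   - (c) $\alpha_n\to1$ in probability;
   - (d) $U(\infty)=\infty$, and $x\,\bigl(U(x+h)/U(x)-1\bigr)\to\infty$ for every $h>0$.

   In this case, $(\log n)^A\Lambda_n\to0$ in probability for every $A$.

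The first case includes the uniform law and spherical keys in fixed dimension. The second includes lognormal and Pareto scores.

*Proof.* For a real $x$ and $n=\lceil e^x\rceil$, (3.1) gives, almost surely and uniformly in $k\le n$,

$$E_{(k)}=x-\log\Gamma_k+o(1). \tag{4.2}$$

We test the contact point on two events for $(\Gamma_k)$. Each has positive probability, by the strong law and because finitely many increments have a positive joint density.

*Part 1, necessity.* Consider the event that $10<-\log\Gamma_1<11$ and $|\log(\Gamma_k/k)|<1/2$ for all $k\ge2$. By (4.2) and tightness, there is an $M$ such that, for every large $x$, some outcome has

$$K_n\le M,\qquad E_{(1)}\ge x+9,\qquad |E_{(k)}-x+\log k|\le1\quad(2\le k\le n).$$

Fix an integer $Q\ge2$ and put $R=\log Q$. Comparing the ranks $K_n$ and $QK_n$ gives $g_{K_n}\le(C_n/R)(g_{QK_n}-g_{K_n})$. Put $y=x+9$, $\ell=8+C_n$ and $\ell_0=8+\log M$. We obtain a deterministic statement: for every large $y$ there is $\ell=\ell(y)\in[8,\ell_0]$ with

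$$U(y)-U(y-\ell)\le\frac{\ell-8}{R}\,\bigl[U(y-\ell)-U(y-\ell-R-2)\bigr]. \tag{4.3}$$

Set $H=R+2+\ell_0$, and take $Q$ so large that $\theta=(1-8/\ell_0)H/R<1$.

Fix a large $u$ and any $y_0>u$. Tile leftwards from $y_0$ by $y_{i+1}=y_i-\ell(y_i)$, and let $\sigma_i$ be the average slope of $U$ on $[y_{i+1},y_i]$. The last interval in (4.3) is covered by subsequent tiles of total length at most $H$. Hence $\sigma_i\le\theta\sigma_j$ for some $j>i$ with $y_{j+1}\ge y_{i+1}-H$.

Iterate this inequality until the left endpoint first falls below $u-\ell_0$. The final tile lies in $[u-2H,u]$, so

$$\sigma_i\le\theta^{(y_{i+1}-u+\ell_0)/H}\,[U(u)-U(u-2H)]\qquad\text{when }y_{i+1}\ge u-\ell_0.$$

These tiles cover $[u,y_0]$ and have lengths in $[8,\ell_0]$. Summing gives $U(y_0)-U(u)\le C[U(u)-U(u-2H)]$, with $C$ independent of $u$ and $y_0$. Letting $y_0\to\infty$ shows that $U(\infty)<\infty$ and $V(u)\le\frac{C}{C+1}V(u-2H)$. Iteration gives (4.1).

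*Part 1, sufficiency.* By (4.1), there are $c,\gamma>0$ with $V(y)\ge ce^{\gamma(x-y)}V(x)$ for all $0<y<x$. Since $g_2\le V(E_{(2)})$ and $g_k\ge V(E_{(k)})-V(E_{(2)})$,

$$g_k/g_2\ge c(\Gamma_k/\Gamma_2)^\gamma-1.$$

The right side exceeds $\log k/\log2$ beyond a finite random rank that does not depend on $n$. Thus $K_n$ is tight. Also $\Lambda_n\ge\log2/V(E_{(2)})\ge c(\Gamma_{n+1}/\Gamma_2)^\gamma$.

*Part 2, (a) implies (d).* Define

$$\mu(x)=\inf_{1\le y\le x-1/2}\frac{U(x)-U(y)}{x-y}>0.$$

We claim that, for every $h>0$,

$$\bigl(U(x+h)-U(x)\bigr)/\mu(x)\to\infty. \tag{4.4}$$

Otherwise the ratio is bounded along a sequence. Cut $(0,h)$ into sufficiently many equal pieces. Along a subsequence, one fixed open piece $J$ is such that $U$ increases by at most $\mu(x)/3$ on $x+J$.

Consider the event that $-\log\Gamma_1,-\log\Gamma_2\in J$ and $\Gamma_k>\frac32\sqrt k$ for all $k\ge3$. On it, (4.2) eventually gives $E_{(1)},E_{(2)}\in x+J$ and $E_{(k)}\le x-\frac12\log k$ for $3\le k\le n$. Therefore

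$$\frac{g_2}{\log2}\le\frac{\mu(x)}{3\log2}<\frac{\mu(x)}2\le\frac{g_k}{\log k}\qquad(k\ge3).$$

So $K_n=2$ with probability bounded below, contradicting (a). This proves (4.4).

In particular, $d=U(x+\frac12)-U(x)\ge2\mu(x)$ for all $x\ge x_0$, where we take $x_0\ge2$. The slope of $U$ on $[y,x+\frac12]$ is at least $((x-y)\mu(x)+d)/(x-y+\frac12)$ for $1\le y\le x-\frac12$, and at least $d$ for $x-\frac12<y\le x$. The smallest of these bounds is the one at $y=1$. Thus

$$(x-\tfrac12)\,\mu(x+\tfrac12)\ge(x-1)\,\mu(x)+U(x+\tfrac12)-U(x).$$

Summing gives $(x-1)\mu(x)\ge U(x)-U(x_0+\frac12)$. By (4.4),

$$x\,\frac{U(x+h)-U(x)}{U(x)-U(x_0+\frac12)}\to\infty.$$

Since $\sum1/j$ diverges, this forces $U(\infty)=\infty$, and (d) follows.

*Part 2, (d) implies (c).* By (d), for all $A,h>0$ there is an $x_0$ such that $U(y)\le U(x)e^{-A(x-y)/x}$ whenever $x_0\le y\le x-h$. In particular, $U$ grows faster than every power.

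Fix an outcome of $(\Gamma_k)$ and $\delta\in(0,1)$. Take $h=T_2$, and use $T_k\ge(\log k)/L$ and $E_{(1)}\sim s$. For every $A$, we eventually have

$$g_k\ge z_{(1)}\bigl(1-e^{-A(\log k)/s}\bigr)\qquad(2\le k\le n^{1-\delta}).$$

The function $(1-e^{-Au})/u$ is decreasing. For large $A$, these ranks therefore have $g_k/\log k\ge(1+\delta)z_{(1)}/s$. At $k=\lceil n/2\rceil$, however, $g_k/\log k\sim z_{(1)}/s$. Hence $K_n>n^{1-\delta}$ eventually, which is (c). The same display gives $\Delta_n\ge z_{(1)}/2$, so $\Lambda_n\le2s/z_{(1)}$ decays faster than every power of $s$. The implications (c)⇒(b)⇒(a) are immediate. ∎

**Corollary 4.2 (No coordinate decomposition).** For independent scores with any continuous law, at most one of $\Lambda_n,\alpha_n,\Delta_n$ has a logarithmic growth exponent.

*Proof.* If two have one, so does the third by (2.1). If $\xi_\alpha\le-1$, then $K_n$ is tight. If $\xi_\alpha>-1$, then $K_n$ diverges in probability. In either case Theorem 4.1 excludes an exponent for $\Lambda_n$. ∎

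Theorem 4.1 also shows that the rank-collapse hypothesis $C_n\to\infty$ of Hayase and Karakida fails whenever $\xi_\Lambda$ exists. Their conclusion survives for a different reason.

**Proposition 4.3 (Rank collapse).** If $\xi_\Lambda$ exists and $\beta_n=o(s^{\xi_\Lambda})$, then the largest softmax weight tends to zero in probability.

*Proof.* That weight is $1/Z_n$, where $Z_n=\sum_ke^{-\beta_ng_k}$. Suppose that $\mathbb P(Z_n\le B)\ge p>0$ along a subsequence. Keep a uniform subset of $r=\lfloor n/(4B)\rfloor$ scores, and let $Z'$ be its corresponding sum at the same $\beta_n$. The subset contains the winner with probability $r/n$. Given this and any row with $Z_n\le B$, the mean of $Z'-1$ is at most $1/4$. Thus $\mathbb P(Z'\le3/2)\ge pr/(2n)$. But the subset is an independent row of length $r$, so $Z'\ge K_r^{1-\beta_n/\Lambda_r}\ge2-o_{\mathbb P}(1)$, a contradiction. ∎

### 4.2 The contact point at a logarithmic critical scale

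We now assume that $U$ is twice continuously differentiable near infinity, with $U'>0$ there and

$$xU''(x)/U'(x)\to-\xi<0. \tag{4.5}$$

Put $\lambda_n=1/U'(s)$. Gaussian scores have $\xi=1/2$ and $\lambda_n\sim\sqrt{2s}$. The choices $U(x)=\log x$ and $U(x)=-1/x$ give $\xi=1$ and $\xi=2$, and every $\xi>0$ occurs.

**Theorem 4.4.** Under (4.5),

$$\Bigl(\frac{\Lambda_n}{\lambda_n},\ K_n,\ \frac{C_n}{\sqrt{\log n}}\Bigr)\ \Rightarrow\ \Bigl(L,\ K,\ \sqrt{2G/\xi}\;\mathbf 1_{\mathcal E}\Bigr),$$

where the middle coordinate takes values in $\mathbb N\cup\{\infty\}$. In particular,

$$\mathbb P\Bigl(\frac{\xi\,C_n^2}{2\log n}>u\Bigr)\to\exp(-u-e^{-u})\qquad(u>0).$$

*Proof.* We prove almost sure convergence under (3.1). Put $b=E_{(1)}=s+O(1+D)$ and

$$\phi_b(t)=\frac{U(b)-U(b-t)}{t\,U'(b)}.$$

The contact count minimizes

$$R_k=\frac{g_k}{U'(b)\log k}=\Bigl(1+\frac{W_k}{\log k}\Bigr)\phi_b(T_k).$$

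For large $b$,

$$\phi_b(t)\ge1+ct/b\quad(0<t<b),\qquad \phi_b(t)\le1+Ct/b\quad(0<t\le b/2). \tag{4.6}$$

Indeed, integrating (4.5) places $U'(b-v)/U'(b)$ between $(1-v/b)^{-\xi/2}$ and $(1-v/b)^{-2\xi}$ as long as $b-v$ exceeds a fixed $x_0$. For $t>b-x_0$, monotonicity gives $\phi_b(t)\ge(1-x_0/b)\phi_b(b-x_0)$. Similarly, $\phi_b(t)=1+(\xi/2+o(1))t/b$ when $t/b\to0$, and $U'(b)/U'(s)\to1$.

*Bounded branch.* On $\mathcal E^c$, we have $R_k\ge T_k/\log k$ for all $k$ and $R_K\to1/L$. Since $\inf_{k\ne K}T_k/\log k>1/L$, it follows that $K_n=K$ eventually and $\Lambda_n/\lambda_n\to L$.

*Diverging branch.* On $\mathcal E$, (4.6) gives $R_k\ge1+w/\log k+c(\log k)/b$. On the event $\Omega_n=\{D\le s^{1/4}\}$, which eventually holds, the rank $k=\lceil e^{\sqrt s}\rceil$ has $R_k\le1+C(1+D)/\sqrt s$. Hence $\min_kR_k\to1$ and

$$\frac{w}{C(1+D)}\le\frac{C_n}{\sqrt s}\le C(1+D)\qquad\text{on }\mathcal E\cap\Omega_n. \tag{4.7}$$

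For $\log k=x\sqrt s$, uniformly over $x$ in compact subsets of $(0,\infty)$,

$$\sqrt s\,(R_k-1)\to G/x+\xi x/2.$$

The limit has the unique minimizer $\sqrt{2G/\xi}$. The last assertion of the theorem is (3.3). ∎

Hayase and Karakida estimate $\xi_X$ by averaging $\log X_n$ over rows and regressing this *bucket mean* on $\log\log n$. Let $\bar\xi_X(n)$ be the population version: the least-squares slope of $\mathbb E\log X_{n_i}$ on $\log\log n_i$. The grid is $n_i=\lceil n^{\theta_i}\rceil$, for two or more fixed distinct $\theta_i>0$.

**Corollary 4.5 (Limit of the estimator).** Assume (4.5) and $\mathbb E\bigl|\log|z_1-z_2|\bigr|<\infty$. Then

$$\mathbb E\log C_n=\frac1{2e}\log\frac{\log n}{\xi}+\kappa+o(1),\qquad \mathbb E\log\Lambda_n=\log\lambda_n+\mathbb E\log L+o(1),$$

where $\kappa$ is a finite universal constant. Consequently,

$$(\bar\xi_\Lambda,\ \bar\xi_\alpha,\ \bar\xi_\Delta)\ \to\ \Bigl(\xi,\ \ -1+\frac1{2e},\ \ \frac1{2e}-\xi\Bigr).$$

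The proof is in Appendix A. The value $-1+1/(2e)$ is the average of the exponents $-1$ and $-1/2$ of the two branches, and it describes neither. A fit to the median of $\alpha_n$ would return $-1$, and a fit to its upper quartile would return $-1/2$.

### 4.3 Nearly equicorrelated configurations and a two-block obstruction

We now drop independence. Let the scores be a centered Gaussian vector with covariance $\Sigma_n$, and put $\varepsilon_n=\max_{i,j}|(\Sigma_n)_{ij}-\delta_{ij}|$. No stationarity or spectral condition is imposed.

**Theorem 4.6.**

1. If $\varepsilon_n\to0$, then $(\Lambda_n/\sqrt{2\log n},\,K_n)\Rightarrow(L,K)$. In particular, $\alpha_n$ has no logarithmic growth exponent.
2. If $\varepsilon_n\sqrt{\log n}\to0$, then jointly $\Delta_n\Rightarrow\sqrt{2G}\,\mathbf 1_{\mathcal E}$. Thus
$$\mathbb P(\Delta_n>t)\to\exp\bigl(-t^2/2-e^{-t^2/2}\bigr)\qquad(t>0).$$
3. For every $c>0$, there are diagonal matrices $\Sigma_n$ with $\varepsilon_n=c/\sqrt{2\log n}$ for which the limit in part 2 fails.

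The proof is in Appendix B.

**Attention at initialization.** Let $z_j=\langle q,W^Kx_j\rangle/\sqrt{d_{\rm qk}}$, where the tokens are fixed and $W^K$ has i.i.d. centered Gaussian entries independent of the query vector $q\ne0$. Given $q$, the row is Gaussian with covariance proportional to the token Gram matrix. Suppose that all squared distances between distinct tokens agree up to a factor $1+\varepsilon$.

After scaling, the squared-distance matrix is $2(\mathbf 1\mathbf 1^\top-I)+R$ with $0\le R_{ij}\le2\varepsilon$. Subtracting the mean token changes no gap and gives the Gram matrix $P-\frac12PRP$, where $P=I-\mathbf 1\mathbf 1^\top/n$. Theorem 4.6 therefore applies to the normalized row with $\varepsilon_n\le2\varepsilon+1/n$. The simplex has $\alpha_n=1$ under the tied weights used by Hayase and Karakida. Under independent weights, it obeys the $1/e$ law, as does every configuration with $\varepsilon\to0$.

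### 4.4 Comparison with the empirical readings

| Source | $\xi_\Lambda$ slope | $\xi_\alpha$ slope | $\xi_\Delta$ slope |
|---|---|---|---|
| Independent Gaussian scores, limit | $0.5$ | $-0.816$ | $-0.316$ |
| nanoGPT (Hayase and Karakida, Table 2) | $0.52$ to $0.69$ | $-1.03$ to $-0.86$ | $-0.66$ to $-0.38$ |

The measured rows are trained and have $n\le1024$, so the table is not a test of our limits. It does show that such readings can arise without any underlying contact exponent. In particular, Hayase and Karakida (Appendix D.1) infer a slow divergence of $C_n$ from a slope above $-1$. Every law in Corollary 4.5 has such a slope, although $C_n$ stays bounded on about $63\%$ of its rows. The fitted slopes satisfy the decomposition identity for any data, by (2.1) and linearity of least squares.

## 5 Discussion and Conclusion

We asked where the gap-counting curve of a random row touches its envelope. For independent scores, a contact count that stays bounded forces a polynomially large critical scale, and one that diverges forces a vanishing critical scale. Logarithmic scales lie between these cases. Under regular light tails, rows divide in the proportions $1-1/e$ and $1/e$ between two branches. The scale $\Lambda_n$ remains a valid calibration, while the contact point is better described by a distribution than by exponents. The law of $K_n$ is particularly convenient, since it is invariant under shifting and rescaling a row and has a parameter-free limit.

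**Limitations and open problem.** Corollary 4.2 concerns one fixed score law. Deterministic block configurations do have all three exponents, so some such assumption is necessary. Our theorems do not explain the Qwen readings of Hayase and Karakida, whose $\xi_\alpha$ slopes lie well below $-1$. It remains open how the probability of a diverging contact count changes when the tokens form clusters whose correlations do not vanish.

## References

- S. M. Berman (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.
- G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet (2026). Scaling limits of long-context transformers. arXiv:2605.08505.
- S. Chatterjee, A. Dembo, J. Ding (2013). On level sets of Gaussian fields. arXiv:1310.5175.
- S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet (2025). Critical attention scaling in long-context transformers.
- L. de Haan, S. I. Resnick (1980). A simple asymptotic estimate for the index of a stable distribution. *J. R. Stat. Soc. B* 42.
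- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- A. Giorlandino, S. Goldt (2025). Two failure modes of deep transformers and how to avoid them.
- T. Hayase, R. Karakida (2026). A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697.
- D. G. Kendall (1966). Branching processes since 1873. *J. London Math. Soc.* 41.
- M. R. Leadbetter, G. Lindgren, H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes.*
- J. Li, S. Muirhead (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
- Y. Mittal, D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3.
- K. M. Nakanishi (2025). Scalable-softmax is superior for attention.
- D. Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed.
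- B. Peng, J. Quesnelle, H. Fan, E. Shippole (2023). YaRN: efficient context window extension of large language models.
- A. Rényi (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4.
- L. Takács (1967). *Combinatorial Methods in the Theory of Stochastic Processes.*
- M. Talagrand (2011). *Mean Field Models for Spin Glasses*, Vol. II.
- I. Weissman (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73.
- C. Yang, X. Li (2026). Beyond sparse weights: when is attention compressible? arXiv:2608.21541.
- N. Yang (2026). Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

## Appendix A. Convergence of the bucket means

We prove Corollary 4.5 by dominating the almost sure limits in Theorem 4.4.

**Contact count.** We have $|\log C_n|\le\log s$ for large $n$, and $\mathbb P(\Omega_n^c)=O(s^{-1/4})$. So $\Omega_n^c$ contributes $o(1)$. On $\mathcal E\cap\Omega_n$, (4.7) and Lemma 3.1 give an integrable bound for $|\log(C_n/\sqrt s)|$.

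On $\mathcal E^c\cap\Omega_n$, put $k_1=\max\{2,\lceil(4D/|w|)^4\rceil\}$. By (3.2), $|W_k-W_{k_1}|\le|w|/2$ for $k\ge k_1$. Hence some $2\le k_0\le k_1$ has $W_{k_0}\le-|w|/2$. Write $\ell=\log k_0$, and note that $|w|\le2\ell$ because $T_{k_0}>0$.

Suppose that $s\ge C'\ell^2/|w|$ for a sufficiently large constant $C'$. Then $k_0\le n$ and $T_{k_0}\le\ell\le b/2$, so (4.6) gives

$$1-\frac{|w|}{C_n}\le R_{K_n}\le R_{k_0}\le\Bigl(1-\frac{|w|}{2\ell}\Bigr)\Bigl(1+\frac{C\ell}s\Bigr)\le1-\frac{|w|}{4\ell}.$$

Thus $C_n\le4\ell$. In the remaining case, $C_n\le s<C'\ell^2/|w|$. In both cases $\log2\le C_n\le C(\log k_1)^2/|w|$, and the logarithm of this bound is integrable. Dominated convergence gives the first expansion, with

$$\kappa=\mathbb E[\log\log K;\,\mathcal E^c]+\tfrac12\,\mathbb E[\log(2G);\,\mathcal E].$$

**Accumulation scale.** On $\Omega_n'=\{E_{(2)}\ge s/2\}$, the mean value theorem and (4.6) give

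$$\frac{\log2}{T_2\,U'(\zeta)}\le\Lambda_n\le\frac L{U'(b)}\qquad\text{for some }\zeta\in[s/2,b].$$

Here $1\le L\le1+2D/T_2$ by (3.2). Also $|\log(U'(x)/U'(s))|\le C(1+D)$ for $x\in[s/2,b]$ by (4.5). So $|\log(\Lambda_n/\lambda_n)|$ is dominated on $\Omega_n'$.

On the complement, use $|\log\Lambda_n|\le|\log g_2|+\log s$ and $|\log\lambda_n|=O(\log s)$. Summing over the possible top pairs gives

$$\mathbb E\bigl[1+|\log g_2|;\,(\Omega_n')^c\bigr]\le n^2(1-n^{-1/2})^{n-2}\,\mathbb E\bigl[1+\bigl|\log|z_1-z_2|\bigr|\bigr],$$

which is smaller than every power of $1/n$. This proves the second expansion.

**Slopes.** On the grid, $\log\log n_i=\log s+\log\theta_i+o(1)$ and $\log\lambda_{n_i}=\log\lambda_n+\xi\log\theta_i+o(1)$. The three limits now follow from (2.1). ∎

## Appendix B. Dependent Gaussian rows

Write $z_j=\langle\omega,v_j\rangle$, where $\omega$ is a standard Gaussian vector and $|\langle v_i,v_j\rangle-\delta_{ij}|\le\varepsilon=\varepsilon_n$. Put $a=\sqrt{2s}$ and $m=z_{(1)}$.

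For each fixed $k$, $z_{(k)}/a\to1$ in probability. The upper bound is a union bound. For the lower bound, split the indices into $k$ groups and apply the Sudakov–Fernique inequality and Gaussian concentration to each group. We repeatedly use the shift formula

$$\mathbb P(\omega\in B+h)=\mathbb E\bigl[\mathbf 1_B(\omega)\,e^{-\langle\omega,h\rangle-|h|^2/2}\bigr]. \tag{B.1}$$

### B.1 The top gaps

Fix $t\in(0,\infty)^p$ and put $\tau=\sum_kkt_k$. For distinct indices $I=(i_1,\dots,i_p)$, let $A_I(t)$ be the event that $a(z_{i_k}-z_{i_{k+1}})>t_k$ for $k<p$ and $a(z_{i_p}-z_j)>t_p$ for all $j\notin I$. Define

$$h_I=a^{-1}\sum_{k\le p}(t_k+\dots+t_p)\,v_{i_k}.$$

The shift $h_I$ adds $(t_k+\dots+t_p)/a$ to $z_{i_k}$ and nothing to the other scores, up to errors of at most $\varepsilon\tau/a$. With $\eta=2\varepsilon\tau$,

$$A_I(t+\eta)\subset A_I(0)+h_I\subset A_I(t-\eta).$$

The events $A_I(0)$ partition the space up to a null set. On them, the exponential in (B.1) tends to $e^{-\tau}$ in probability.

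Let $S_k=a(z_{(k)}-z_{(k+1)})$. Summing (B.1) over $I$ and applying Fatou's lemma gives $\mathbb P(S_k>t_k-\eta,\ k\le p)\ge e^{-\tau}-o(1)$. For the reverse bound, intersect $A_I(t+\eta)$ with $\{z_{(p)}\ge(1-\delta)a\}$. On the preimage of this event under the shift, the exponential is at most $e^{-(1-\delta)\tau+o(1)}$. Letting $\delta\to0$ gives $\mathbb P(S_k>t_k+\eta,\ k\le p)\le e^{-\tau}+o(1)$.

Hence the $S_k$ converge to independent exponentials of rate $k$. By Skorokhod's theorem, we may assume that $ag_k\to T_k$ almost surely for every fixed $k$.

### B.2 Window counts and the proof of part 1

Define

$$Q(t)=\#\{j:t\le m-z_j\le t+1/a\},\qquad \rho(t)=e^{-mt+t^2/2}\,\mathbf 1_{\{a/2\le m\le2a\}},\qquad \bar Y=\rho Q.$$

**Lemma B.1.** For large $n$ and $0\le t\le a$, we have $\mathbb E\bar Y(t)+\mathbb E\bar Y(t)^2\le Ce^{C\varepsilon at}$.

*Proof.* Let $S$ be a set of $p\in\{1,2\}$ indices. Let $B_S$ be the event that they all lie in the window and $a/2\le m\le2a$. Shift by $h=\tau\sum_{j\in S}v_j$, where $\tau=(t+2/a)/(1-4\varepsilon)$. On $B_S$, this shift makes $S$ the set of the $p$ largest scores, and

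$$\langle\omega,h\rangle+\tfrac12|h|^2\le p\tau(m-t)+\tfrac12p\tau^2(1+p\varepsilon)\le p(mt-t^2/2)+C(1+\varepsilon at).$$

The shifted events are disjoint. Summing (B.1) over $S$ gives $\mathbb E\bigl[\binom Qp\rho^p\bigr]\le e^{C(1+\varepsilon at)}$. Finally, use $Q^2=2\binom Q2+Q$ and $\rho\le1$. ∎

Fix $\delta\in(0,1)$. By the lemma, $B_n=\sum_{0\le l\le a^2}e^{-\delta l}\bar Y(l/a)$ has bounded mean. When $a/2\le m\le(1+\delta)a$, it follows that $Q(l/a)\le B_ne^{(1+2\delta)l}$. Summing the windows for $t\le a$, and using $N_n(t)\le n\le e^{at}$ for $t>a$, gives

$$\log k\le(1+2\delta)\,ag_k+O_{\mathbb P}(1)\qquad\text{uniformly in }k.$$

Thus $\max_{k\ge M}(\log k)/(ag_k)\le1+3\delta$ with probability tending to one as $n\to\infty$ and then $M\to\infty$.

Together with B.1, this gives $\Lambda_n/a\to L$ in probability. On $\mathcal E^c$, it also gives $K_n=K$ with probability tending to one. On $\mathcal E$, every fixed rank has limiting ratio below $L=1$, so $K_n\to\infty$. This proves part 1.

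### B.3 The profile at gaps of order one and the proof of part 2

Assume that $\varepsilon a\to0$. Write $o_M(1)$ for a term that tends to zero in probability as $n\to\infty$ and then $M\to\infty$.

**Lemma B.2.** For each fixed $A$,

$$\sup_{M/a\le t\le A}\bigl|\log N_n(t)-mt+t^2/2+G\bigr|=o_M(1). \tag{B.2}$$

Moreover, $\log N_n(t)\le(m+1)t-t^2/2+O_{\mathbb P}(1)$ uniformly for $0\le t\le2a/3$.

*Proof.* Choose a smooth $\psi\ge0$ of integral one, supported in $[0,\eta]$, where $\eta\le1$. Choose a smooth cutoff $0\le\chi\le1$, supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. For $1/a\le t\le2a/3$, set

$$f_j=f(m,z_j)=\chi(m/a)\,e^{-mt+t^2/2}\,\psi\bigl(a(m-z_j-t)\bigr),\qquad Y(t)=\sum_jf_j,\qquad X=\sum_jf_jv_j.$$

*Derivative estimate.* The field $X$ is a bounded Lipschitz function of $\omega$. Its Gaussian divergence $\mathsf dX=\langle\omega,X\rangle-\operatorname{div}X$ therefore satisfies (Nualart, 2006, §1.3)

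$$\mathbb E(\mathsf dX)^2=\mathbb E|X|^2+\mathbb E\sum_{j,k}\langle\nabla f_j,v_k\rangle\langle\nabla f_k,v_j\rangle. \tag{B.3}$$

Only indices in the window counted by $Q(t)$ contribute. For them, $|f_j|\le C\rho$, and both partial derivatives of $f$ are $O(a\rho)$. Almost everywhere, $\nabla m$ is the vector of the winner, and the winner is outside the window. Hence, for $j,k$ in the window,

$$\langle\nabla f_j,v_k\rangle=\delta_{jk}\,\partial_2f(m,z_j)+O(\varepsilon a\rho).$$

Since $\partial_tf_j=-(m-t)f_j+\partial_2f(m,z_j)$ and $z_j=m-t+O(1/a)$ in the window,

$$Y'(t)=-\mathsf dX+O\bigl((\varepsilon a+1/a)\,\bar Y\bigr).$$

The right side of (B.3) is at most $C\,\mathbb E[a^2\rho\bar Y+(\varepsilon+\varepsilon^2a^2)\bar Y^2]$, and $\rho\le e^{-at/6}$ on our range. Lemma B.1 now gives, for large $n$,

$$\mathbb E|Y'(t)|\le C\bigl(\varepsilon a+\sqrt\varepsilon+1/a+ae^{-at/12}\bigr)\,e^{t/2}. \tag{B.4}$$

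*Near range.* Integrating (B.4) shows that $\sup_{M/a\le t\le A}|Y(t)-Y(M/a)|=o_M(1)$. By B.1, $Y(M/a)\to e^{-M}\sum_k\psi(T_k-M)$ in probability. Since $e^{-u}\#\{k:T_k\le u\}\to\Gamma_1$, this limit tends to $\Gamma_1\int e^x\psi(x)\,dx$ as $M\to\infty$. The integral lies in $[1,e^\eta]$.

When $\chi(m/a)=1$, integrating each summand of $Y$ gives

$$N_n(t)-N_n(t_0+\eta/a)\le\int_{t_0}^ta\,e^{mu-u^2/2}\,Y(u)\,du\le N_n(t+\eta/a). \tag{B.5}$$

Take $t_0=M/a$. Uniformly for $2M/a\le t\le A$, the integral equals $e^{mt-t^2/2}\bigl(\Gamma_1\int e^x\psi(x)\,dx+o_M(1)\bigr)$, and $N_n(t_0+\eta/a)=o_M(1)\,e^{mt-t^2/2}$. Letting $\eta\to0$ and recalling that $\Gamma_1=e^{-G}$ proves (B.2).

*Far range.* By (B.4) and Lemma B.1,

$$\sup_{1/a\le t\le2a/3}e^{-t}Y(t)\le Y(1/a)+\int_{1/a}^{2a/3}e^{-u}|Y'(u)|\,du=O_{\mathbb P}(1).$$

Apply the first inequality of (B.5) with $t_0=1/a$. Since $N_n(2/a)=O_{\mathbb P}(1)$, and $m+1-u\ge a/12$ on this range when $\chi(m/a)=1$, the second assertion follows. ∎

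On $\mathcal E^c$, part 1 gives $\Delta_n\sim T_K/a\to0$. On $\mathcal E$, we compare $(\log N_n(t))/t$ on four ranges:

- For $t\le M/a$, its supremum divided by $a$ has a limit below one, by B.1.
- For $M/a\le t\le A$, it equals $m-t/2-(G+o_M(1))/t$.
- For $A\le t\le2a/3$, with $A\ge1$, it is at most $m-A/2+O_{\mathbb P}(1)$, where the last term does not depend on $A$.
- For $t>2a/3$, it is at most $3a/4$.

Since $m/a\to1$, the maximum lies in the second range with probability arbitrarily close to one once $A$ is large. The function $t/2+G/t$ has the unique minimizer $\sqrt{2G}$, so $\Delta_n\to\sqrt{2G}$ in probability on $\mathcal E$. Formula (3.3) completes part 2.

### B.4 The two-block example and the proof of part 3

Let $\sigma^2=1+c/a$, and let $\bar\Phi$ be the standard normal tail. Choose $u$ so that

$$\frac1{2\bar\Phi(u)}+\frac1{2\bar\Phi(u/\sigma)}=n.$$

Then $u\sim a$. Take independent scores, of which $\lceil1/(2\bar\Phi(u/\sigma))\rceil$ have variance $\sigma^2$ and the rest have variance one. By Mills' ratio, the expected number above $u-t$ is, uniformly for bounded $t$,

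$$(1+o(1))\,e^{ut-t^2/2-\ell(t)},\qquad \ell(t)=\log\frac2{1+e^{-ct}}.$$

The Poisson limit for independent rare events lets us assume that $a(z_{(k)}-u)\to-\log\Gamma_k$ for every $k$. In particular, $m=u+(G+o(1))/a$.

Each exceedance count has variance at most its mean. Apply Chebyshev's inequality along a fine geometric grid of means, and interpolate by monotonicity. The count divided by its mean is then $1+o_M(1)$, uniformly for $M/a\le t\le A$. Consequently, (B.2) holds with $G+\ell(t)$ in place of $G$.

The function $\ell$ is strictly concave with $\ell(0)=0$, so $\ell(t)/t$ has negative derivative. On $\mathcal E$, the function $t/2+(G+\ell(t))/t$ is therefore strictly decreasing on $(0,\sqrt{2G}+2\zeta]$ for some random $\zeta>0$. Gaps below $M/a$ are excluded as in B.3. Hence $\Delta_n>\sqrt{2G}+\zeta$ on $\mathcal E$, outside an event of vanishing probability. Every subsequential limit of $\Delta_n$ in $[0,\infty]$ is thus strictly stochastically larger than $\sqrt{2G}\,\mathbf 1_{\mathcal E}$. ∎
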